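\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\ACp}{\mathsf{AC}^0[\oplus]}
\newcommand{\TC}{\mathsf{TC}^0}
\newcommand{\NC}{\mathsf{NC}^1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sgn}{sgn}

\title{Linear RNNs That Tolerate Normwise Errors\\ Have Constant-Depth Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-diagonal transitions let RWKV-7 and related linear RNNs solve $\NC$-complete problems, which are conjectured to lie outside the class $\TC$ that contains Transformers. We prove that this advantage disappears once each state update carries a normwise relative error $\eps$, for any fixed $\eps>0$. Our starting point is that every sequence of real $d\times d$ matrices is within relative error $\eps$ of one whose block products are real diagonal in well-conditioned, locally determined bases. We then study linear RNNs of any fixed depth and width, with finitely many possible updates per head, arbitrary finite-precision maps between layers, and separate errors in each row of the state. Under polynomial projections, the languages they decide despite independent uniform errors are exactly nonuniform $\TC$. The languages they decide despite worst-case errors are exactly nonuniform $\ACp$, a strictly smaller class. In the worst-case model we also obtain an unconditional length limit. An $L$-layer network solves the $A_5$ word problem only up to length $S^{O(L)}$, where $S$ is proportional to its size, its precision and $1/\eps$. The order of this exponent is optimal.
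\end{abstract}

\tableofcontents

\section{Introduction}

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
\bf Recurrence & \bf Errors per update & \bf Languages decided & \bf Source\\
\midrule
Linear & none & contain $\NC$ & \citet{peng}\\
Nonlinear & small, worst-case & contain $\NC$ & standard, see Section~\ref{sec:results}\\
\midrule
\bf Linear & \bf random, any fixed size & \bf exactly $\TC$ & Theorem~\ref{thm:classes}\\
\bf Linear & \bf worst-case, any fixed size & \bf exactly $\ACp$ & Theorem~\ref{thm:classes}\\
\bottomrule
\end{tabular}
\caption{The power of a fixed recurrent network under polynomial projections. Errors are relative and normwise (Definition~\ref{def:run}). The classes are nonuniform, and $\ACp\subsetneq\TC\subseteq\NC$.}
\end{table}

Log-precision Transformers and diagonal state space models can be simulated by threshold circuits of constant depth \citep{ms,illusion}. A main argument for non-diagonal linear RNNs is that they escape this bound. \citet{peng} show that RWKV-7 can track swaps of five elements, an $\NC$-complete task, and can recognize every regular language with four layers.

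The same paper contains two remarks about arithmetic. Its first listed limitation is that the state update is sensitive to numerical precision, to the point that different kernels train differently. Its expressivity proof also observes that normalization makes the magnitude of the state irrelevant, since floating point numbers keep a separate exponent. The first remark suggests asking what a network computes when its kernel is only known to be accurate. The second indicates that accuracy should be measured relative to the size of the state.

Relative errors need not erase memory. The sign of a scalar survives them forever, and its exponent works as an approximate counter. An upper layer may also observe the errors of a lower one and try to compensate. Showing that a particular construction drifts therefore does not determine what a deep network can compute. We determine it for all languages, regular or not.

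We establish four results, the last three for the model of Section~\ref{sec:arch}:
\begin{itemize}
\item A \textbf{local diagonalization theorem}. After a relative perturbation of size $\eps$, any input-dependent linear recurrence is real diagonal at the scale of $O((d/\eps)\log(2d/\eps))$ tokens. The basis depends only on nearby transitions.
\item A \textbf{constant-depth simulation under worst-case errors}. Circuits with parity gates evaluate the whole network with backward error $\eps$ at every step. This gives exactly $\ACp$.
\item A \textbf{constant-depth simulation under random errors}. With high probability, threshold circuits reproduce the output of the noisy network. This gives exactly $\TC$.
\item An \textbf{unconditional limit on sequence length} under worst-case errors. It covers all three groups in the state tracking experiment of \citet{peng}, and a construction matches the order of its exponent.
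\end{itemize}

\section{Background}

$\ACp$ consists of the languages with circuits of constant depth and polynomial size built from NOT gates and unbounded fan-in AND, OR and parity gates. Majority gates in place of parity gates give $\TC$. Bounded fan-in and logarithmic depth give $\NC$ \citep{vollmer}. Neither majority nor counting modulo an odd prime is in $\ACp$ \citep{razborov,smolensky}.

\paragraph{Non-Diagonal Transitions.}
Constructions for hard state tracking appear in \citet{illusion}, \citet{grazzi}, \citet{peng} and \citet{siems}. \citet{parallel} place linear RNNs over the rationals in $\mathsf{PNC}^1$ and show that RWKV-7 solves a complete problem for that class. The $\TC$ bound of \citet{illusion} extends to transitions that share one diagonalizing basis. \citet{yu} perturb the single matrix of a time-invariant model to diagonalize it stably. Our transitions are arbitrary and need not commute.

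\paragraph{Perturbed Matrix Products.}
\citet{mill} showed that small perturbations can separate all growth rates of a linear differential system. Theorem~\ref{thm:diag} is a discrete, quantitative and local statement of this kind, and locality is what permits constant depth. \citet{atnip} and \citet{bdq} prove that random perturbations open gaps between singular values. Lemma~\ref{lem:rankone} is a variant of their results, proved here in the form we need. Its use of rare good blocks and approximate multiplicativity follows \citet{atnip}. We also use the idea of the avalanche principle \citep{gs} and the smoothed analysis of elimination without pivoting \citep{sst}.

\paragraph{Recent Work on Errors.}
Noise has long been known to limit analog computation \citep{mo,msontag}. \citet{chung} show that an affine map fixing all state codes cannot contract errors along their differences. \citet{li} bound the counting ability of strictly stable updates read with a fixed margin. They also report a theorem of Brandoit et al.\ that affine recurrences tolerating a fixed per-step perturbation budget realize only definite automata. With relative errors even parity survives, so that conclusion does not carry over. \citet{nowak} and \citet{petty} show that expressivity can depend on the particular rounding rule. To our knowledge, no earlier work gives a constant-depth simulation of general non-diagonal linear RNNs under relative errors.

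\section{Architecture}\label{sec:arch}

Vectors are rows, and $\|\cdot\|$ is the Euclidean or spectral norm.

\begin{definition}[Network]
A network has $L$ nonempty layers with $H$ heads in total. Each head has a vector state of dimension at most $d$ and a finite \emph{menu} of updates $(A,b)$. Its nominal recurrence is
\[
x_0=0,\qquad x_t=x_{t-1}A_t+b_t .
\]
The \emph{context} of a layer at position $t$ lists the tokens and the states of all lower layers at positions $t-m,\dots,t$, where $m\ge1$. Positions before the input are blank. Each head selects $(A_t,b_t)$ from its menu by an arbitrary function of its context. The output is an arbitrary function of the context that a layer $L+1$ would have at the last position.

The \emph{precision} is an integer $p\ge1$. The alphabet, the output set and each menu have at most $2^p$ elements. Each nonzero $A$ has $2^{-p}\le\|A\|\le2^p$. Contexts show state entries truncated to $p$ significant bits, with unbounded exponent.
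\end{definition}

In RWKV-7, row $i$ of a $wkv$ state is a head in this sense, with
\[
A_t=\diag(w_t)-\hat\kappa_t^\top(a_t\odot\hat\kappa_t),\qquad b_t=v_{t,i}\,\tilde k_t .
\]
The menu is finite when these vectors reach the kernel in a fixed number format. Token shift, receptance, normalization, the value residual and the MLP are all functions of a context with $m=2L$. The definition equally covers DeltaNet, DeltaProduct and dense transitions. It makes no stability assumption.

\begin{definition}[Runs]\label{def:run}
Let $0<\eps<1$. In an \emph{$\eps$-run}, each head follows $x_t=x_{t-1}\tilde A_t+\tilde b_t$, where
\[
\|\tilde A_t-A_t\|\le\eps\|A_t\|,\qquad \|\tilde b_t-b_t\|\le\eps\|b_t\| .
\]
Errors may differ between heads and positions, and contexts contain the perturbed states. In the \emph{random $\eps$-run}, a head of dimension $d$ uses
\[
\tilde A_t=A_t+\eps\|A_t\|E_t,\qquad \tilde b_t=b_t+\eps\|b_t\|e_t ,
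\]
where the entries of all $E_t$ and $e_t$, over all heads, are independent and uniform on $[-1/d,1/d]$.
\end{definition}

The first condition is the usual normwise backward error guarantee \citep{higham}. A network that is correct in every $\eps$-run is correct with every kernel offering that guarantee. The random run is one particular $\eps$-run.

\section{Method}

The worst-case simulation rests on a fact about matrices alone. Given $K$, \emph{block $j$} consists of positions $(j-1)K+1,\dots,jK$.

\begin{thm}[Local diagonalization]\label{thm:diag}
For $d\ge1$ and $0<\eps<1$ there are $K=O((d/\eps)\log(2d/\eps))$ and $C=(2d/\eps)^{O(1)}$ with the following property. For every sequence $A_1,A_2,\dots$ of real $d\times d$ matrices, there are matrices $\tilde A_t$, invertible matrices $F_0,F_1,\dots$ and real diagonal matrices $\Lambda_j$ such that:
\begin{enumerate}
\item $\|\tilde A_t-A_t\|\le\eps\|A_t\|$, and all singular values of $\tilde A_t$ are at least $\|A_t\|/C$.
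\item $\|F_j\|,\|F_j^{-1}\|\le C$, and
\[
\tilde A_{(j-1)K+1}\cdots\tilde A_{jK}=F_{j-1}^{-1}\Lambda_jF_j .
\]
\item $F_{j-1}$, $F_j$, $\Lambda_j$ and the $\tilde A_t$ of block $j$ depend only on the $A_t$ of blocks $j-1$, $j$ and $j+1$.
\end{enumerate}
\end{thm}

The product over $n$ blocks telescopes to $F_0^{-1}\Lambda_1\cdots\Lambda_nF_n$. All long-range information thus travels through $d$ products of real numbers, as in a diagonal model. The proof is in Appendix~\ref{app:diag}.

Two more ideas take us from diagonal recurrences to $\ACp$. The error budget lets us replace exact sums of exponents by approximate ones. It also lets us steer each coordinate away from cancellation with newly written values. What remains is a product of signs.

For random errors we cannot choose the perturbation. We show instead that blocks of logarithmic length are very close to rank one with high probability, which again reduces long products to scalars.

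\section{Expressivity Under Errors}\label{sec:results}

Write $S=2Hdmp/\eps$. All circuits are nonuniform.

\subsection{Constant-Depth Simulations}

\begin{thm}[Worst-case errors]\label{thm:worst}
There is an absolute constant $c$ such that for every network, every $0<\eps<1$ and every $T\ge2$, some circuit of AND, OR, NOT and parity gates, of depth at most $cL$ and size at most $T^{S^c}$, returns on each input of length $T$ the output of an $\eps$-run on that input.
\end{thm}

\begin{thm}[Random errors]\label{thm:random}
Fix a network and $0<\eps<1$. To each length $T$ and each value of the noise one can assign a threshold circuit of depth $O(L)$ and size $T^{O(1)}$ such that, for every input of length $T$, the circuit returns the output of the random $\eps$-run with probability $1-O(1/T)$ over the noise. The constants in the size and the probability depend on the network and on $\eps$.
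\end{thm}

\subsection{Exact Complexity Classes}

A \emph{polynomial projection} maps each $u\in\{0,1\}^n$ to a token string whose length depends only on $n$ and is polynomial in $n$. Each token depends on at most one bit of $u$. Under these reductions, tracking permutations of five elements is $\NC$-complete \citep{barrington}.

\begin{thm}\label{thm:classes}
Fix $0<\eps<1$ and a language $\mathcal L\subseteq\{0,1\}^*$.
\begin{enumerate}
\item $\mathcal L\in\ACp$ if and only if some network, composed with a polynomial projection, decides $\mathcal L$ correctly in every $\eps$-run.
\item $\mathcal L\in\TC$ if and only if some network, composed with a polynomial projection, decides each instance of $\mathcal L$ correctly with probability at least $2/3$ in the random $\eps$-run.
\end{enumerate}
In both cases scalar heads with transitions in $\{0,\pm\frac14,\frac12\}$ suffice.
\end{thm}

Non-diagonal transitions therefore do not enlarge either class. Unless $\TC=\NC$, no network tracks $A_5$ or $S_5$ at all lengths with bounded error probability, however small the random errors are.

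Linearity is essential. A nonlinear head can round its state to the nearest standard basis vector before applying a permutation matrix. For $\eps<1/2$ it then tracks $S_5$ in every $\eps$-run. Since $\ACp\ne\NC$, the two kinds of recurrence are separated unconditionally under worst-case errors.

\subsection{Length Limits for Group Multiplication}

The \emph{word problem} of a finite group asks for the product of the input tokens.

\begin{thm}\label{thm:length}
Let $G$ be a nontrivial finite group.
\begin{enumerate}
\item Suppose an odd prime $q$ divides $|G|$. If a network solves the word problem of $G$ on all inputs of length $T$ in every $\eps$-run, then $T\le S^{O(L)}$, with a constant depending only on $q$. The same holds for majority, with an absolute constant.
\item Let $\eps\le1/2$, and let $B\ge2$ and $r\ge1$ be integers. A network with $2r$ layers, $O(rB\log|G|)$ scalar heads, $m=1$ and $p=O(\log|G|)$ solves the word problem of $G$ up to length $B^r$ in every $\eps$-run.
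\end{enumerate}
\end{thm}

For fixed $G$ and $\eps$ and for $B\ge r$, the second part reaches length $S^{\Omega(L)}$. The first part applies to $A_5$, $A_4\times\mathbb Z_5$ and $\mathbb Z_{60}$, the groups tested by \citet{peng}.

\section{Conclusions}

In exact arithmetic, non-diagonal transitions lift linear RNNs to $\NC$-hard problems. In our model, random normwise errors of any fixed size return them to $\TC$, and worst-case errors lower them to $\ACp$. A construction that goes beyond $\TC$ at all lengths must use more about its arithmetic than a normwise accuracy guarantee.

\subsection{Limitations}

\paragraph{Error Model.} Our errors may fill in zero entries and differ between rows of a matrix state. Entrywise relative errors preserve zeros. A head that stores permutation matrices explicitly tolerates them, so Theorem~\ref{thm:worst} fails for such errors. Our results do not contradict constructions whose arithmetic is exact or that exploit a specific rounding rule.

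\paragraph{Choice of Errors.} The errors in Theorem~\ref{thm:worst} depend on the whole input, including later tokens. The noise in Theorem~\ref{thm:random} is independent of the input.

\paragraph{Constants.} The circuits use large lookup tables and are not practical kernels. Theorem~\ref{thm:length} describes scaling and gives no useful number at the size of released language models.

\subsection{Future Work}

\paragraph{Structured Errors.} We do not know whether the same bounds hold when only $w_t$, $a_t$ and $\hat\kappa_t$ are perturbed, with one perturbation shared by all rows.

\paragraph{Growing Precision.} Theorem~\ref{thm:worst} gives quasipolynomial size when $1/\eps$ is polylogarithmic in $T$. It remains to find how fast random errors must shrink with $T$ before $\NC$-hardness returns.

\appendix

\section{Transition Matrix Singular Values and Diagonalization}\label{app:diag}

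\subsection{Warmup: Erasing a Sequence of Swaps}

Let $A_1,\dots,A_K$ be swap matrices, with $K\ge\pi/\eps$ even, and put $P_t=A_1\cdots A_t$. Then $P_K$ is a rotation, so $P_K=\exp(N)$ for a skew-symmetric $N$ with $\|N\|\le\pi$. The matrices
\[
\tilde A_t=A_t\,P_t^{-1}\exp(-N/K)P_t
\]
are within $\eps$ of $A_t$. Their partial products are $\exp(-tN/K)P_t$, so their full product is the identity. This argument needs a bound on $\|N\|$ and on the conditioning of $P_t$. General transitions provide neither, so we will separate the singular values of a block instead of cancelling its product.

\subsection{Main Result: Every Sequence Is Close to a Diagonal One}

Let $\sigma_1\ge\dots\ge\sigma_d$ denote singular values. For invertible $M$ and $d\ge2$, put
\[
\gap(M)=\min_{i<d}\ \ln\frac{\sigma_i(M)}{\sigma_{i+1}(M)} .
\]

\begin{proof}[Proof of Theorem~\ref{thm:diag}]
The case $d=1$ is trivial. Replace each nonzero $A_t$ by $A_t/\|A_t\|$ and each zero matrix by $I$. At the end we multiply the scalars $\|A_t\|$ back into $\tilde A_t$ and $\Lambda_j$. So assume $d\ge2$ and $\|A_t\|=1$, and put $\eta=\eps/10$.

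\textbf{Inside a block.} Raise every singular value of $A_t$ that is below $\eta$ to $\eta$. Then apply Lemma~\ref{lem:gap} at each position of the block in turn, multiplying that matrix on the right by a factor within $\eta$ of $I$. The resulting product $M_j$ depends only on block $j$ and satisfies
\[
\gap(M_j)\ge g:=K\eta/(2d).
\]
Fix a singular value decomposition $M_j=U_j\Sigma_jV_j$.

\textbf{Between blocks.} The matrix $W_j=V_jU_{j+1}$ is orthogonal. Lemma~\ref{lem:ldu} gives $W_j'=G_jD_jR_j$ within $\eta$ of $W_j$. Here $G_j$ is unit lower triangular, $D_j$ is diagonal and $R_j$ is unit upper triangular. These factors and their inverses have norm at most $C_1=(2d/\eta)^{O(1)}$. Put $R_0=I$ and
\[
X_j=R_{j-1}^{-1}\bigl(\Sigma_jG_j^{-1}\Sigma_j^{-1}\bigr)R_{j-1},\qquad
Y_j=\Sigma_j^{-1}R_{j-1}^{-1}\Sigma_j .
\]
Then $X_j\Sigma_jY_j=R_{j-1}^{-1}\Sigma_jG_j^{-1}$. Both conjugations by $\Sigma_j$ multiply every nonzero off-diagonal entry by at most $e^{-g}$. Hence
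\[
\|X_j-I\|,\ \|Y_j-I\|\le dC_1^3e^{-g}.
\]
Choose $K=O((d/\eps)\log(2d/\eps))$ so that this is at most $\eta$.

\textbf{The final perturbation.} Multiply the first matrix of block $j$ on the left by $U_jX_jU_j^\top$. Multiply the last on the right by $V_j^\top Y_jW_j'W_j^\top V_j$. Since $W_j^\top V_j=U_{j+1}^\top$, the block product becomes
\[
U_jX_j\Sigma_jY_jW_j'U_{j+1}^\top=U_jR_{j-1}^{-1}\,(\Sigma_jD_j)\,R_jU_{j+1}^\top .
\]
This is the required form, with $F_j=R_jU_{j+1}^\top$ and $\Lambda_j=\Sigma_jD_j$.

Each $A_t$ was moved by at most $\eta$, keeping norm one, and then multiplied by at most four factors within $\eta$ of $I$. Its total change is at most $\eta+(1+\eta)^4-1<\eps$. Its singular values are at least $\eta(1-\eta)^4\ge\eta/2$. Take $C=\max(C_1,2/\eta)$. All choices for block $j$ used only blocks $j-1$, $j$ and $j+1$.
\end{proof}

\subsection{Lemmas for Theorem~\ref{thm:diag}}

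The first lemma does not depend on how badly $P$ and $Q$ are conditioned.

\begin{lemma}\label{lem:gap}
Let $P,Q$ be invertible $d\times d$ matrices, with $d\ge2$, and let $0<\eta\le1/2$. Some $E$ with $\|E\|\le\eta$ satisfies
\[
\gap(P(I+E)Q)\ge\gap(PQ)+\eta/(2d).
\]
\end{lemma}

\begin{proof}
The function $f(E)=\gap(P(I+E)Q)$ is continuous on the ball $\|E\|\le\eta$. Consider an interior point with $f(E)>0$. Put $P'=P(I+E)$ and take a singular value decomposition $P'Q=U\Sigma V$. Factor $U^\top P'=\Theta O$ with $\Theta$ triangular and $O$ orthogonal. Let $D=\diag(0,-1,\dots,1-d)$ and $N=O^\top DO$. Then
\[
U^\top P'(I+sN)QV^\top=(I+s\,\Theta D\Theta^{-1})\,\Sigma .
\]
The matrix $\Theta D\Theta^{-1}$ has the same diagonal as $D$. The singular values are simple, so the $i$th one becomes $\sigma_i(1+sD_{ii})+o(s)$. Thus $f$ rises by $s+o(s)$, while $E$ moves by $s\|(I+E)N\|\le\frac32ds$.

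Matrices with distinct singular values are dense, so there are points $E_0$ arbitrarily near $0$ with $f(E_0)>0$. Maximize $f(E)-\|E-E_0\|/(2d)$ over the ball. A maximizer has $f(E)\ge f(E_0)>0$, so by the previous paragraph it is not interior. Therefore
\[
f(E)\ge f(E_0)+(\eta-\|E_0\|)/(2d).
\]
Let $E_0\to0$ and use compactness of the ball.
\end{proof}

\begin{lemma}\label{lem:ldu}
Let $W$ be orthogonal and $0<\eta\le1/2$. Some $W'$ with $\|W'-W\|\le\eta$ factors as $GDR$, with $G$ unit lower triangular, $D$ diagonal and $R$ unit upper triangular. The three factors and their inverses have norm $(2d/\eta)^{O(1)}$.
\end{lemma}

\begin{proof}
Add independent uniform variables on $[-\eta/d,\eta/d]$ to the entries of $W$. Let $W'_{[k]}$ be the leading $k\times k$ submatrix of the result. Condition on all its rows but one, and take a unit vector orthogonal to them. This vector has an entry of size at least $d^{-1/2}$. So the remaining row is within $s$ of the span of the others with probability at most $sd^{3/2}/\eta$.

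Take $s=\eta/(2d^4)$. By a union bound over at most $d^2$ rows, some $W'$ has all these distances above $s$. The column norms of an inverse are the reciprocals of these distances, so $\|(W'_{[k]})^{-1}\|\le\beta:=\sqrt d/s$ for every $k$.

In particular the factorization exists. The entry $D_{kk}$ is a Schur complement, so $|D_{kk}|\le2+4\beta$. The last diagonal entry of $(W'_{[k]})^{-1}$ is $1/D_{kk}$. After multiplication by $D_{kk}$, its last column and last row are the nonzero parts of column $k$ of $R^{-1}$ and row $k$ of $G^{-1}$. This bounds $D^{\pm1}$, $R^{-1}$ and $G^{-1}$. Finally, $G=W'R^{-1}D^{-1}$ and $R=D^{-1}G^{-1}W'$.
\end{proof}

\section{Expressivity Under Worst-Case Errors}

A quantity is \emph{determined by $\omega$ wires} if it is a fixed function of the bits on $\omega$ wires of the circuit. It may be any real number or matrix, and the circuit need not write it out. Any bit that depends only on these wires can be computed by a \emph{lookup}, meaning a DNF of size $2^{O(\omega)}$. The \emph{label} of a head at position $t$ is the $p$-bit index of its update in the menu.

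\subsection{Main Result: A Backward-Stable Run in Constant Depth}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
\textbf{Construction overview.} Suppose the labels of a head have been computed at all positions. We add constant depth, after which each state of some $\eps$-run of this head is determined by $S^{O(1)}\log T$ wires. A context contains at most $H(m+1)$ states and $m+1$ tokens. So the labels of the next layer, and finally the output, are lookups of size $T^{S^{O(1)}}$. Labels always have $p$ bits, so the number of wires per lookup does not compound across layers.

\textbf{Reduction to scalars.} Pad the updates with copies of $(I,0)$, and apply Theorem~\ref{thm:diag} with $\eps/3$. With transitions $\tilde A_t$ and unchanged $b_t$, the vectors $z_j=x_{jK}F_j^{-1}$ would satisfy
\[
z_j=z_{j-1}\Lambda_j+c_j,\qquad
c_j=\sum_{t\text{ in block }j}b_t\tilde A_{t+1}\cdots\tilde A_{jK}F_j^{-1}.
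\]
Both $\Lambda_j$ and $c_j$ are determined by $3Kp$ wires. If block $j$ contains a zero transition, then $\Lambda_j=0$. Otherwise its diagonal entries have absolute value between $C^{-2}(2^{-p}/C)^K$ and $C^22^{(p+1)K}$. We may therefore apply Lemma~\ref{lem:scalar} to each coordinate, with $\eta=\eps/(3C^2)$ and $\omega=S^{O(1)}\log T$. It gives
\[
z_j=(z_{j-1}\Lambda_j+c_j)(I+\Delta_j),\qquad \Delta_j\text{ diagonal},\quad\|\Delta_j\|\le\eta,
\]
with each $z_j$ determined by $S^{O(1)}\log T$ wires.

\textbf{The resulting run.} The factor $I+\Delta_j$ multiplies $x_{jK}$ on the right by $I+F_j^{-1}\Delta_jF_j$, which is within $\eps/3$ of $I$. Absorb it into both parts of the last update of the block. The relative error of that transition is at most $(1+\eps/3)^2-1\le\eps$, and that of $b_{jK}$ is at most $\eps/3$. So this is an $\eps$-run. Each state in block $j$ is a function of $z_{j-1}$, $z_j$ and the labels of three blocks.
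\end{proof}

\subsection{Lemmas for Theorem~\ref{thm:worst}}

We use two standard facts \citep{abo,ajtai,vollmer}. For each fixed $k$, circuits of AND, OR and NOT gates with constant depth and size $N^{O(1)}$ can:
\begin{enumerate}
\item[(a)] estimate the fraction of ones among at most $N$ bits to within $(\log N)^{-k}$;
\item[(b)] add $(\log N)^k$ integers of $(\log N)^k$ bits each.
\end{enumerate}
Estimating each prefix sum separately would not suffice, because adjacent estimates could be far apart. The next lemma makes them consistent.

\begin{lemma}\label{lem:prefix}
Let $\omega\ge2$ and $N\le2^\omega$. Let $\ell_1,\dots,\ell_N\in[-\omega,\omega]$ each be determined by $\omega$ wires. In constant depth and size $2^{O(\omega)}$ one can compute $O(\omega)$-bit numbers $n_0=0,n_1,\dots,n_N$ with $|n_i-n_{i-1}-\ell_i|\le1$.
\end{lemma}

\begin{proof}
Pad with zeros to $N=2^h$, and put $\tau=1/(2h+1)$. For each dyadic interval $I$, compute a binary fraction $a(I)$ within $\tau$ of the mean of $\ell$ on $I$. To do so, round each $\ell_i+\omega$ to a multiple of $\tau/2$, write it in unary by lookup, and use (a).

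If $I$ has halves $I'$ and $I''$, let $\delta(I)=a(I)-\frac12(a(I')+a(I''))$. Then $|\delta(I)|\le2\tau$. Define
\[
\phi(I)=|I|\Bigl(a(I)+\sum_{\text{dyadic }I^*\supsetneq I}\delta(I^*)\Bigr).
\]
Substitution gives $\phi(I)=\phi(I')+\phi(I'')$. Also $|\phi(\{i\})-\ell_i|\le(2h+1)\tau=1$. Put $n_i=\sum_{k\le i}\phi(\{k\})$. A prefix is a union of at most $h+1$ dyadic intervals, so $n_i$ is a sum of $O(\omega^2)$ known numbers of $O(\omega)$ bits. Apply (b).
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $\omega\ge2$, $N\le2^\omega$ and $0<\eta\le1/2$. For $j\le N$, let the reals $\lambda_j,c_j$ be determined by $\omega$ wires, with $\lambda_j=0$ or $2^{-\omega}\le|\lambda_j|\le2^\omega$. There is a circuit with parity gates, of constant depth and size $2^{O(\omega/\eta)}$, and for each input a sequence
\[
z_0=0,\qquad z_j=(\lambda_jz_{j-1}+c_j)(1+\delta_j),\qquad|\delta_j|\le\eta,
\]
such that each $z_j$ is determined by $O(\omega/\eta)$ wires of the circuit.
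\end{lemma}

\begin{proof}
Cut the steps into segments of length $J=2\lceil4/\eta\rceil$, so that $(1+\eta)^{J/2}\ge16$. Pad with steps $(1,0)$ as needed.

\textbf{Enlarging the error budget.} Number the steps of one segment $1,\dots,J$, and suppose first that no multiplier vanishes. Let $h_k$ be the starting value for which the exact recurrence is zero after step $k$. Let $h$ be a median of $h_1,\dots,h_J$. The \emph{reference solution} is the exact solution started at $h$. After step $k$ it equals $\lambda_1\cdots\lambda_k(h-h_k)$.

Write any other solution as the reference plus an offset, and let $y$ be the initial offset. An exact step multiplies the offset by $\lambda_k$. Call step $k$ \emph{safe} if $(h-h_k)y\ge0$. At least $J/2$ steps are safe. After a safe step the reference and the offset do not have opposite signs. Scaling the offset there by $1+\delta>0$ changes their sum by a relative amount of at most $|\delta|$, and it affects no later sign of the offset. Given $\mu\in[1/16,16]$, scale by $\mu^{2/J}$ at the first $J/2$ safe steps. This respects the budget $\eta$ and multiplies the final offset by $\mu$.

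If some multiplier vanishes, start the reference at $0$ and make no errors. The final offset is then zero.

Let $\alpha_i$ be the product of the multipliers in segment $i$. Let $\beta_i$ be the end value of reference $i$ minus the start value of reference $i+1$, where reference $0$ ends at $0$. The offset $y_i$ at the start of segment $i+1$ obeys
\begin{equation}\label{eq:offset}
y_0=\beta_0,\qquad y_i=\mu_i\alpha_iy_{i-1}+\beta_i ,
\end{equation}
and each $\mu_i\in[1/16,16]$ may be chosen freely. The numbers $\alpha_i$ and $\beta_i$ do not depend on these choices, and they are determined by $O(J\omega)$ wires.

\textbf{Predicting the magnitude.} Apply Lemma~\ref{lem:prefix}, with $J\omega$ in place of $\omega$, to $\ell_i=\log_2|\alpha_i|$. Take $\ell_i=0$ if $\alpha_i=0$. Define
\[
\hat y_i=\max\bigl\{|\beta_k|\,2^{n_i-n_k}:\ 0\le k\le i,\ \alpha_{k+1}\cdots\alpha_i\ne0\bigr\},\qquad q_i=|\alpha_i|\,\hat y_{i-1}.
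\]
Then $\hat y_i$ is within a factor $2$ of $\max(q_i,|\beta_i|)$. Comparing all pairs of candidates by lookup finds the first maximizing $k$ in constant depth. After copying $k$, $n_k$ and the wires of $\beta_k$, the value $\hat y_i$ is determined by $O(J\omega)$ wires.

\textbf{Avoiding cancellation.} Call $i$ a \emph{reset} if $i=0$ or $|\beta_i|\ge2q_i$. For $i\ge1$ put $r_i=q_i$ at a reset and $r_i=4q_i$ otherwise, and define
\begin{equation}\label{eq:choice}
y_i=\sgn(\alpha_iy_{i-1})\,r_i+\beta_i .
\end{equation}
We show by induction that $\hat y_i/4\le|y_i|\le12\hat y_i$ and that \eqref{eq:choice} is an instance of \eqref{eq:offset}. The bounds hold for $i=0$.

If $q_i=0$, then $\alpha_iy_{i-1}=0$ and $|y_i|=|\beta_i|=\hat y_i$, and we take $\mu_i=1$. If $q_i>0$, then $y_{i-1}\ne0$ and
\[
\mu_i=r_i/|\alpha_iy_{i-1}|\in[1/12,16].
\]
One of $r_i$ and $|\beta_i|$ is at least twice the other. So $|y_i|$ lies between $\frac12$ and $6$ times $\max(q_i,|\beta_i|)$, which gives the bounds.

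\textbf{Computing the signs.} At a reset, $\sgn y_i=\sgn\beta_i$. Elsewhere, $\sgn y_i=\sgn\alpha_i\cdot\sgn y_{i-1}$. The circuit locates the last reset and takes the parity of the number of negative $\alpha$'s since then. By \eqref{eq:choice}, each $y_i$ and $\mu_i$ is now determined by $O(J\omega)$ wires. Every $z_j$ in segment $i$ is a function of $y_{i-1}$, $\mu_i$ and the coefficients of that segment.
\end{proof}

\section{Expressivity Under Random Errors}

Constants in this appendix depend on the network and on $\eps$. For one head, write $\tilde A_t=\|A_t\|M_t$ with $M_t=\hat A_t+\eps E_t$. Here $\hat A_t=A_t/\|A_t\|$, or $\hat A_t=I$ if $A_t=0$. We have $\|M_t\|\le2$, and $M_t$ is almost surely invertible.

For unit vectors $u,v$, some $|v_iu_j|$ is at least $1/d$. Conditioning on all other entries of $E_t$ gives
\begin{equation}\label{eq:anti}
\Pr\bigl[\,|vM_tu^\top|\le r\,\bigr]\le d^2r/\eps .
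\end{equation}
Put $\rho(P)=\sigma_2(P)/\sigma_1(P)$, with $\rho=0$ in dimension one.

\subsection{Main Result: Threshold Circuits Follow the Noisy Run}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
\textbf{Construction overview.} We may assume that $T$ is large. The noise is built into the lookups. For one head with given labels, we compute its truncated states in constant depth, each determined by $O(\log T)$ wires, except with probability $O(1/T)$ over its noise. The true labels of a head depend only on the input and on lower layers, so they are independent of its noise. Induction over the layers and a union bound over the heads then prove the theorem.

Fix the labels, and write
\begin{equation}\label{eq:sum}
x_t=\sum_{s\le t}\tilde b_sP_{s,t},\qquad P_{s,t}=\tilde A_{s+1}\cdots\tilde A_t,\qquad \nu_t=\|x_{t-1}\|\|A_t\|+\|b_t\| .
\end{equation}
Note that $\|x_t\|\le2\nu_t$. By Lemma~\ref{lem:rankone} and Markov's inequality, there is $n=O(\log T)$ such that a product of at least $n$ consecutive $M_t$ has $\rho>T^{-30}$ with probability at most $T^{-5}$.

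Cut each interval of length at least $n$, in a fixed way, into pieces of length between $n$ and $2n$ separated by single steps. The product of its $M_t$ is then $Q_0M^{(1)}Q_1\cdots M^{(k)}Q_k$. Using top singular vectors, write
\[
Q_i=\|Q_i\|(u_i^\top v_i+Z_i),\qquad\|Z_i\|=\rho(Q_i),\qquad \mu_i=v_{i-1}M^{(i)}u_i^\top .
\]

\textbf{The good event.} Put $\theta=T^{-5}$. With probability $1-O(1/T)$, all of the following hold.
\begin{enumerate}
\item Every piece has $\rho(Q_i)\le T^{-30}$, and every $|\mu_i|\ge\theta$.
\item Every product of $\ell$ consecutive $M_t$ has norm at least $\theta^\ell$.
\item $\|x_t\|\ge\theta\|b_s\|\|P_{s,t}\|$ for all $s\le t$.
\item If $\nu_t>0$, no entry of $x_t$ is within $T^{-3}\nu_t$ of a number with $p$ significant bits.
\end{enumerate}
Item 1 follows from the choice of $n$, from \eqref{eq:anti} and from a union bound over $O(T^3)$ events. For item 2, \eqref{eq:anti} shows that appending a step shrinks the norm by a factor below $\theta$ with probability $O(\theta)$.

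For item 3, condition on all noise except $e_s$. Then $x_t$ is a constant plus $\eps\|b_s\|e_sP_{s,t}$. Its component along the top right singular vector of $P_{s,t}$ has density $O(1/(\|b_s\|\|P_{s,t}\|))$, unless that product is zero and the claim is trivial. So each pair $s,t$ fails with probability $O(\theta)$.

For item 4, condition on $x_{t-1}$. Each entry of $x_t$ lies in $[-2\nu_t,2\nu_t]$ and has density $O(1/\nu_t)$. Only $O(\log T)$ numbers with $p$ significant bits have absolute value between $T^{-3}\nu_t$ and $3\nu_t$. So each entry fails with probability $O(T^{-3}\log T)$.

\textbf{Long products.} Assume the good event and expand the product over an interval. The term containing no $Z_i$ is
\begin{equation}\label{eq:main}
\Bigl(\prod_{i=0}^k\|Q_i\|\Bigr)\Bigl(\prod_{i=1}^k\mu_i\Bigr)u_0^\top v_k .
\end{equation}
In any other term, bound each step adjacent to a $Z$ by $\|M^{(i)}\|\le(2/\theta)|\mu_i|$. A term with $j$ factors $Z$ then has norm at most $(4T^{-30}/\theta^2)^j$ times that of \eqref{eq:main}. So \eqref{eq:main} approximates the product with relative error at most $(1+4T^{-20})^T-1=O(T^{-19})$.

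\textbf{The circuit.} Each of $\|Q_i\|$, $\mu_i$, $u_i$ and $v_i$ is determined by $O(\log T)$ label wires. By items 1 and 2, the logarithms of $\|Q_i\|$ and $|\mu_i|$ are polynomially bounded. Look them up to $O(\log T)$ bits and add them, together with the logarithms of the scalars $\|A_t\|$. Iterated addition is in $\TC$ \citep{vollmer}. The sign is a parity, and the product is zero if some $A_t$ is zero. Intervals shorter than $n$ are determined by their labels directly. We obtain matrices $\hat P_{s,t}$, each determined by $O(\log T)$ wires, with
\[
\|\hat P_{s,t}-P_{s,t}\|\le T^{-11}\|P_{s,t}\| .
\]

For each $t$, find the largest $\|b_s\|\|\hat P_{s,t}\|$ by pairwise lookups. If it is zero, put $\hat x_t=0$. Otherwise divide all terms $\tilde b_s\hat P_{s,t}$ by it, round them to absolute accuracy $T^{-11}$, and add. Together with the scale, this determines a vector $\hat x_t$ by $O(\log T)$ wires. By \eqref{eq:sum} and item 3,
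\[
\|\hat x_t-x_t\|\le O(T^{-10})\max_s\|b_s\|\|P_{s,t}\|\le O(T^{-5})\,\nu_t .
\]
If $\nu_t=0$, both vectors vanish. Otherwise item 4 shows that they have the same truncation.
\end{proof}

\subsection{Lemma for Theorem~\ref{thm:random}}

\begin{lemma}\label{lem:rankone}
There is a constant $n_0$ such that, for every $n$ and every fixed sequence of labels,
\[
\mathbb E\bigl[\rho(M_1\cdots M_n)^{1/4}\bigr]\le2^{-\lfloor n/n_0\rfloor}.
\]
\end{lemma}

\begin{proof}
Assume $d\ge2$. Let $P,Q$ be fixed invertible matrices and let $M$ be one noisy step. For suitable top singular vectors, $\|PMQ\|\ge\|P\|\|Q\|\,|vMu^\top|$. The product $\sigma_1\sigma_2$ is submultiplicative, being the norm of the second exterior power. Hence
\[
\rho(PMQ)\le4\rho(P)\rho(Q)\,|vMu^\top|^{-2}.
\]
By \eqref{eq:anti}, $\mathbb E|vMu^\top|^{-1/2}$ is uniformly bounded. So there is a constant $C_0\ge1$ with
\begin{equation}\label{eq:glue}
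\mathbb E\bigl[\rho(PMQ)^{1/4}\bigr]\le C_0\,\rho(P)^{1/4}\rho(Q)^{1/4}.
\end{equation}
Let $a_n\le1$ be the largest value of the expectation in the lemma over label sequences of length $n$. Then $a_{n+n'+1}\le C_0a_na_{n'}$. It suffices to find one $n$ with $C_0a_n\le1/2$ and to put $n_0=n+1$.

Let $\delta=1/(4C_0^3)$ and $\eta=\eps/(3d)$. In any block of $K$ matrices $\hat A_t$, raise the singular values below $\eta$ to $\eta$ and apply Lemma~\ref{lem:gap} at each position. For large $K$ the product has $\rho^{1/4}<\delta$. Each entry has moved by at most $2\eta<\eps/d$, so this perturbation is interior to the support of the noise. By continuity and finiteness of the menu, every noisy block of length $K$ has $\rho^{1/4}<\delta$ with probability at least some $\gamma>0$.

Now take $N$ such blocks, with one extra step before the first and one after each. The total length is $n=N(K+1)+1$. Condition on the noise inside the blocks. If some block product $B$ has $\rho(B)^{1/4}<\delta$, write the whole product as $PMBM'Q$, where $M$ and $M'$ are the extra steps next to the first such block. Applying \eqref{eq:glue} to $M'$ and then to $M$ bounds the conditional expectation by $C_0^2\delta$. Therefore
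\[
C_0a_n\le C_0^3\delta+C_0(1-\gamma)^N\le1/2
\]
for large $N$.
\end{proof}

\section{Matching Constructions and Length Limits}

A scalar head stores a bit in its sign. The update $(\frac14,0)$ keeps the bit, $(-\frac14,0)$ flips it, and $(0,\pm1)$ overwrites it. Since $\eps<1$, these operations are correct in every $\eps$-run. A negative sign will mean $1$.

\subsection{Exact Classes}

\begin{proof}[Proof of Theorem~\ref{thm:classes}]
\textbf{From networks to circuits.} For part 1, compose the circuit of Theorem~\ref{thm:worst} with the projection. For part 2, the random circuit of Theorem~\ref{thm:random} is correct on each projected input with probability at least $0.6$, once the projected length exceeds a constant. Shorter projections are handled by lookup. The majority of $O(n)$ independent draws errs on a given input with probability below $2^{-n}$. So some choice of draws is correct on all inputs of length $n$.

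\textbf{From $\ACp$ to networks.} A language in $\ACp$ has formulas of constant depth and polynomial size over OR and parity gates, with literals and constants at the leaves. By inserting gates with one input, arrange the gates in levels of alternating type. Encode a leaf by its value. Encode a gate of level $k$ by a token $[_k$, the encodings of its children, and a token $]_k$. This is a polynomial projection.

Layer $k$ has one head, which is set to $0$ at $[_k$. At the last token of a child, the value of that child is visible in the context. If it is $1$, an OR level overwrites its bit with $1$ and a parity level flips its bit. At all other positions the bit is kept. By induction, layer $k$ holds the value of the gate at $]_k$.

\textbf{From $\TC$ to networks.} Use levelled formulas of majority gates with odd fan-in, again with literals and constants at the leaves. Let $N_0$ be a polynomial in $n$ that exceeds the formula size and a large constant, and put $N_k=N_{k-1}^6$. Encode as before, but repeat the list of children of a level-$k$ gate $N_{k-1}^3$ times. Its encoding has length at most $N_{k-1}^5+2\le N_k$.

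Layer $k$ has two scalar heads, numbered $0$ and $1$. Both use $(0,1)$ at $[_k$. At the last token of a child of value $v$, head $v$ uses $(\frac12,0)$. Every other update is $(\frac14,0)$. At $]_k$, the binary logarithm of the ratio of head $1$ to head $0$ equals the number of ones minus the number of zeros, plus noise. The difference has absolute value at least $N_{k-1}^3$. The noise is a sum of at most $N_{k-1}^5+2$ independent, bounded, symmetric terms. Truncation changes the logarithm by at most $1$.

By Hoeffding's inequality, comparing the two heads gives the wrong majority with probability $e^{-\Omega(N_0)}$. There are $N_0^{O(1)}$ gate occurrences, so all are correct with probability at least $2/3$.
\end{proof}

\subsection{Sequence Length}

\begin{proof}[Proof of Theorem~\ref{thm:length}]
\textbf{Upper bound.} We use the Razborov--Smolensky bound in the following form \citep{razborov,smolensky}. Suppose a circuit of depth $D$ and size $Z\ge2$, with AND, OR, NOT and parity gates, computes the majority of $T$ bits or their sum modulo an odd prime $q$. Then $T\le(c'\log Z)^{c'D}$, where $c'$ depends only on $q$ and is absolute for majority.

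Restricting the tokens to the identity and an element of order $q$ turns the word problem into a sum modulo $q$. Theorem~\ref{thm:worst} now gives $T\le(S\log T)^{c''L}$ for a constant $c''$. Substitute $\log T\le O(L)\,T^{1/(2c''L)}$ and use $L\le H\le S$. This yields $\sqrt T\le S^{O(L)}$.

\textbf{Cutting the input.} The first $r$ layers cut the input into nested pieces. The only piece of level $0$ is the whole input. Suppose the pieces of level $k<r$ have length at most $B^{r-k}$ and that their first positions are visible in the context.

One new head uses $(0,1)$ at these positions and $(\frac14,0)$ elsewhere. Its reading $\tau=-\lfloor\log_2x\rfloor$ is unaffected by truncation. Since $\eps\le1/2$, the reading starts in $\{0,1\}$ and grows by $1$, $2$ or $3$ per step. Cut the piece wherever the index $\lfloor\tau/B^{r-k-1}\rfloor$ changes, which is visible with $m=1$. The new pieces have length at most $B^{r-k-1}$, and their indices increase within $\{0,\dots,3B-1\}$. Pieces of level $r$ are single tokens.

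\textbf{Multiplying the pieces.} For $k=r-1,\dots,0$, add a layer with $3B$ registers. Each register stores a group element in $\lceil\log_2|G|\rceil$ signs. At every position, overwrite the register of the current index with the running product of the current piece of level $k+1$. Set the other registers to the identity at the first position of a level-$k$ piece, and keep them elsewhere.

The product of the registers, in order of index, is the running product of the current piece of level $k$. It is a function of the next context. For $k=0$ it is the required output.
\end{proof}

\end{document}
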